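# An Optimal Low-Degree Test over the Reals using Multiple-Model Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the dimension-free query complexity of testing whether a function $f:\mathbb R^n\to\mathbb R$ is a polynomial of degree at most $d$, when distance is measured under an unknown distribution. It is $\Theta(d/\epsilon)$, where the previous upper bound was $O(d^5+(d^2/\epsilon)\log(1/\epsilon))$. The same $O(d/\epsilon)$ queries distinguish functions within $\alpha$ of a polynomial from functions that miss every polynomial by more than $\beta$ on more than an $\epsilon$ fraction of the distribution. This holds for every $\beta>\alpha$, whereas the previous test needed a ratio $\beta/\alpha$ of $2^{(2n)^{O(d)}}$. The analysis applies the loop of multiple-model linear regression to an arbitrary function: fit a model on a small set, collect the points with small residual, remove them, and repeat.

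## 1 Introduction

Before a polynomial model is fitted to a function of many variables, it is useful to know whether a good one exists. Fitting a polynomial of degree $d$ in $n$ variables takes $\binom{n+d}{d}$ function values. A low-degree test decides the question from a number of values that does not depend on $n$.

Let $f:\mathbb R^n\to\mathbb R$ be available through queries, and let $\mathcal D$ be an unknown distribution available through samples. A test must accept when $f$ is within $\alpha$ of a polynomial of degree at most $d$. It must reject when every such polynomial errs by more than $\beta$ on a set of $\mathcal D$-mass above $\epsilon$. The case $\alpha=\beta=0$ is *exact testing*, and the case $\alpha<\beta$ is *approximate testing*.

Low-degree tests over finite fields have been studied in depth [3, 4, 9, 14, 15], also under unknown distributions [8]. Approximate tests on finite rational domains appear in [6]. Over $\mathbb R^n$, Fleming and Yoshida [7] tested linearity, and Arora, Kelman and Meir [2] reduced the cost of that test to $O(1/\epsilon)$ queries.

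For general degree, the best tests known to us are those of Arora, Bhattacharyya, Fleming, Kelman and Yoshida [1]. They have three limitations.

1. They make $O(d^5+(d^2/\epsilon)\log(1/\epsilon))$ queries, with no matching lower bound.
2. The approximate test needs $\beta\ge 2^{(2n)^{O(d)}}R^d\alpha$, where $R$ is the radius of a ball holding most of $\mathcal D$.
3. They assume that $f$ is bounded on a ball, and the approximate test assumes a bound on $R$.

That work left open how far these bounds can be improved, and whether approximate testing costs more queries than exact testing.

This paper answers both questions with two ideas from the multiple-model linear regression (MMLR) method of Lyu and Li [13]. The first is their loop, which fits a model on a small subset, gives it every point with a small residual, and removes those points. The resulting subsets may have any shape, so the loop can be applied to a function about which nothing is known. The second is their observation that the error of a fitted slope decreases in inverse proportion to the side of the cube used for fitting. A crude fit on a large cube is therefore accurate on a small cube, up to an additive constant.

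The resulting test is outlined in **Algorithm 1**.

> **Algorithm 1: outline of RealLDT**
> 1. Use samples to find a cube holding most of $\mathcal D$, and choose a larger cube around it.
> 2. Check that $f$ is close to a polynomial on a constant number of random lines in the large cube.
> 3. Join each of $O(1/\epsilon)$ new samples to one common random point. Estimate the residual of the sample from $O(d)$ distant points of this line.
> 4. Accept if all checks succeed and the estimated residuals lie in a short interval.

Each line costs $O(d)$ queries, which removes limitation 1. Enlarging the cube makes the error in step 3 arbitrarily small at no cost in queries, which removes limitation 2. The test takes only $n,d,\epsilon,\alpha,\beta$ as parameters and assumes only that $f$ is measurable, which removes limitation 3.

This paper makes three contributions.

- If random lines agree approximately with $f$ with probability $p$, then one polynomial agrees approximately with $f$ on almost a $p$ fraction of the cube. This holds however small $p$ is (Theorem 1).
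- RealLDT solves exact testing, and approximate testing for every $\beta>\alpha$, with $O(d/\epsilon)$ non-adaptive queries and one-sided error (Theorem 2).
- For $n\ge 1/(4\epsilon)$, every exact test needs $\Omega(d/\epsilon)$ queries, even with adaptivity and two-sided error. So does every non-adaptive approximate test (Theorem 3).

Several techniques have other origins. Comparing a function with a table of line polynomials goes back to [15], and induction over slices appears in [3]. Theorem 1 is a real, noise-tolerant analogue of the finite-field theorems of [4, 14]. Passing from weak agreement through a list to strong agreement is a known strategy there (see [9]). Removing a bounded error by moving to large scales goes back to Hyers [11].

Section 2 defines the problem, and Section 3 develops the mathematical tools. Section 4 presents the test and both bounds, and Section 5 lists what remains open. The longer proofs are in the appendices.

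## 2 Preliminaries and Problem Definition

### 2.1 Polynomials and Fitting

Throughout, $n,d\ge1$, and $\mathcal P$ is the space of real polynomials on $\mathbb R^n$ of total degree at most $d$. All sets, functions and tests are Borel measurable. Lebesgue measure is written $|S|$, and $\|P\|_V=\sup_V|P|$.

Let $H=[-1,1]^n$, let $\mu$ be the uniform distribution on $H$, and write $LH=[-L,L]^n$. A polynomial $P$ *fits $f$ within $\tau$ on $S$* if $|f-P|\le\tau$ at every point of $S$.

Two classical facts control extrapolation.

**Lemma 1 (Remez inequality, Brudnyi–Ganzburg [5]).** *Let $V\subset\mathbb R^m$ be a convex body, $P$ a polynomial of degree at most $k$, and $0<\sigma\le1$. If $S\subset V$ and $|S|\ge\sigma|V|$, then*
$$\|P\|_V\le(4m/\sigma)^k\|P\|_S .$$
*Consequently, $|P|<(\sigma/4m)^k\|P\|_V$ holds on at most a $\sigma$ fraction of $V$.*

**Lemma 2.** *Let $\psi$ be a univariate polynomial of degree at most $k$. Suppose that $|\psi|\le\tau$ at $k+1$ points of $[0,1]$ with mutual distances at least $\rho$. Then $(k+1)(2/\rho)^k\tau$ bounds both $\|\psi\|_{[-1,2]}$ and the sum of the absolute values of the coefficients of $\psi$.*

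*Proof.* Each Lagrange basis polynomial is a product of $k$ linear factors. For each factor, both quantities are at most $2/\rho$. ∎

### 2.2 Low-Degree Testing

**Definition 1 (Distribution-Free Low-Degree Testing Problem).**

**Input:** Query access to $f:\mathbb R^n\to\mathbb R$, independent unlabelled samples from $\mathcal D$, a number $0<\epsilon<1$, and tolerances with $0\le\alpha<\beta$ or $\alpha=\beta=0$.

**Output:** With probability at least $2/3$,

- *accept*, if some $P\in\mathcal P$ fits $f$ within $\alpha$ on $\mathbb R^n$;
- *reject*, if $f$ is *far*, meaning that $\mathcal D(|f-P|>\beta)>\epsilon$ for every $P\in\mathcal P$.

A test has *one-sided error* if it always accepts in the first case. It is *non-adaptive* if its query points depend only on its samples and its own randomness. Evaluating $f$ at a sample counts as a query.

The basic experiment is the following.

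**Definition 2 (Line Trial).** A *table* assigns a univariate polynomial $\varphi_{ab}$ of degree at most $d$ to each $(a,b)\in H^2$. Independently draw $x,y\sim\mu$, $s$ uniform in $[-1,0]$, and $t$ uniform in $[1,2]$. Define $a,b$ by
$$x=a+s(b-a),\qquad y=a+t(b-a).$$
The trial *passes with tolerance $\tau$* if $|f(x)-\varphi_{ab}(s)|\le\tau$ and $|f(y)-\varphi_{ab}(t)|\le\tau$.

The points $a,b$ lie on the segment $[x,y]$, so they belong to $H$. For fixed $s,t$, the map $(a,b)\mapsto(x,y)$ has Jacobian $(t-s)^n\le3^n$. Hence every event $E$ satisfies
$$\Pr[E]\le3^n\int_{H^2\times[-1,0]\times[1,2]}\mathbf 1_E\;d\mu(a)\,d\mu(b)\,ds\,dt.\tag{1}$$

## 3 Mathematical Foundations

### 3.1 Theorems related to Multiple Models

The following form of the MMLR loop, called *Peel*, is used only in the analysis. It works in a cube with its uniform probability measure, and takes a set $G$, a second measure $\nu$ and a threshold $\theta$. It requires a *local fit guarantee*: every $S\subset G$ with $\nu(S)\ge\theta$ has a subset of uniform measure at least $\omega$ on which some polynomial fits $f$ within $K_1$.

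Step 1: Set $S=G$.

Step 2: If $\nu(S)<\theta$, stop. Otherwise let $P_i$ be the next model, obtained from the guarantee for $S$.

Step 3: Let $S_i=\{x\in S:|f(x)-P_i(x)|\le K_1\}$. Remove $S_i$ from $S$ and return to Step 2.

The sets $S_i$ are disjoint, so *Peel* produces at most $1/\omega$ models. This number may be very large, but it is bounded independently of $f$. That is enough to show that models which share a typical line are close to each other, so that they can be merged.

The first application concerns lines parallel to the axes.

**Lemma 3.** *Let $0<c\le1/2$ and let $G\subset[0,1]^m$ have $|G|\ge c$. Suppose that on every axis-parallel line $\ell$, some univariate polynomial of degree at most $d$ fits $f$ within $1$ on $G\cap\ell$. Then some polynomial of degree at most $md$ fits $f$ within $B_m(c)$ on a subset of $G$ of measure at least $(c/8m)^m$. Here $B_m(c)\ge1$ depends only on $m,d,c$, and*
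$$\log B_m(c)=O\big(m^3d^2(m+\log(1/c))\big).$$

*Proof.* See Appendix A. ∎

The second application concerns arbitrary lines, and it recovers the correct degree.

**Theorem 1.** *For $0<\eta\le1/2$ there is an explicit $K=K(n,d,\eta)\ge1$, with $\log K$ bounded by a polynomial in $n$, $d$ and $\log(1/\eta)$, such that the following holds. Let $f$, the table and $\tau\ge0$ be arbitrary. If the line trial passes with tolerance $\tau$ with probability $p$, then some $P\in\mathcal P$ satisfies*
$$\mu\big(|f-P|\le K\tau\big)\ge p-\eta .$$

*Proof.* See Appendix B. ∎

The dimension and the degree affect only the tolerance in Theorem 1. They do not affect the probabilities, so a constant number of trials will suffice.

### 3.2 Lemma related to the Side of the Cube

The factor $K$ is removed by enlarging the cube. Let $R,T\ge1$ and $L=4nRT$. For $u\in RH$ and $z\in4nRH$, define
$$g_u(r)=u+rT(z-u),\qquad r_k=1-\frac{2d+k}{8nd}\quad(0\le k\le2d).$$
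Then $g_u(0)=u$ and $g_u(1/T)=z$. The nodes $r_k$ are equally spaced in $[1-\frac1{2n},\,1-\frac1{4n}]$.

**Lemma 4.** *Fix $u\in RH$.*

*(a) All points $g_u(r_k)$ lie in $LH$. Let $Z$ occupy at most a $\delta$ fraction of $LH$, and let $z$ be uniform in $4nRH$. With probability at least $1-4\delta$, at least $d+1$ of these points lie outside $Z$.*

*(b) Let $P\in\mathcal P$, and let $\psi$ be univariate of degree at most $d$. If $|\psi(r_k)-P(g_u(r_k))|\le\tau$ for $d+1$ values of $k$, then*
$$\big|\psi(1/T)-\psi(0)-\big(P(z)-P(u)\big)\big|\le(d+1)(16nd)^d\,\tau/T .$$

*Proof.* (a) The point $g_u(r_k)=r_kTz+(1-r_kT)u$ is uniform on a cube of half-side $r_kL$. The centre of this cube has sup norm at most $TR=L/(4n)$. The cube therefore lies in $LH$, and it occupies a fraction $r_k^n\ge1/2$ of $LH$.

Thus each point falls in $Z$ with probability at most $2\delta$. By Markov's inequality, $d+1$ or more of the $2d+1$ points do so with probability at most $4\delta$.

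(b) Write $\psi-P\circ g_u=\sum_jc_jr^j$. Lemma 2 with $\rho=1/(8nd)$ gives $\sum_j|c_j|\le(d+1)(16nd)^d\tau$. The quantity to be bounded is $|\sum_{j\ge1}c_jT^{-j}|$. ∎

## 4 Algorithm and Analysis

### 4.1 Algorithm

The test uses the constants
$$K=K(n,d,0.01),\qquad\Lambda=1+(d+1)(2d)^d,\qquad A=2(d+1)(16nd)^dK\Lambda .$$
Set $T=1$ if $\alpha=0$, and $T=1+2A\alpha/(\beta-\alpha)$ otherwise.

> **Algorithm 2: RealLDT$(n,d,\epsilon,\alpha,\beta)$**
> 1. Draw $\lceil16/\epsilon\rceil$ samples from $\mathcal D$. Let $R$ be $1$ plus their largest sup norm, and let $L=4nRT$.
> 2. **Repeat** lines 3–4 independently $300$ times:
> 3. &emsp;Draw $x,y,s,t,a,b$ as in Definition 2. Let $\varphi$ have degree at most $d$ and satisfy $\varphi(k/d)=f\big(L(a+\frac kd(b-a))\big)$ for $0\le k\le d$.
> 4. &emsp;**Reject** if $|f(Lx)-\varphi(s)|>\Lambda\alpha$ or $|f(Ly)-\varphi(t)|>\Lambda\alpha$.
> 5. Draw $z$ uniformly from $4nRH$. Draw $\lceil16/\epsilon\rceil$ new samples from $\mathcal D$ and keep those in $RH$.
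> 6. **For** each kept sample $u$, do lines 7–9:
> 7. &emsp;Let $\psi$ have degree at most $d$ and satisfy $\psi(r_k)=f(g_u(r_k))$ for $0\le k\le d$.
> 8. &emsp;**Reject** if $|f(g_u(r_k))-\psi(r_k)|>\Lambda\alpha$ for some $d<k\le2d$.
> 9. &emsp;Set $e(u)=f(u)-\psi(0)+\psi(1/T)$.
> 10. **Reject** if two of the values $e(u)$ differ by more than $\alpha+\beta$. Otherwise **accept**.

Line 1 chooses the cubes. Lines 2–4 check that a crude model $P$ exists on $LH$, without ever computing it. Lines 5–9 estimate the residual $f(u)-P(u)$ up to the unknown shift $P(z)$. The shift is the same for all samples, so it cancels in line 10.

### 4.2 Analysis

**Theorem 2 (Correctness and cost of RealLDT).** *Algorithm 2 solves the problem of Definition 1 non-adaptively and with one-sided error. It uses $O(1/\epsilon)$ samples and at most*
$$300(d+3)+(2d+2)\lceil16/\epsilon\rceil=O(d/\epsilon)$$
*queries. All queries lie in $LH$, where $L=4nR$ if $\alpha=0$, and $L\le2^{\mathrm{poly}(n,d)}R\,\beta/(\beta-\alpha)$ otherwise.*

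*Proof.* The costs and non-adaptivity are read off from the algorithm. Put $\gamma=(\beta-\alpha)/2$, so that $A\alpha/T\le\gamma$.

Suppose that $u$ survives line 8, and that some $P\in\mathcal P$ fits $f$ within $K\Lambda\alpha$ at $d+1$ of the points $g_u(r_k)$. Then $|\psi-P\circ g_u|\le2K\Lambda\alpha$ at the corresponding nodes. Lemma 4(b) gives
$$\big|e(u)-\big(f(u)-P(u)\big)-P(z)\big|\le\gamma.\tag{2}$$

*Acceptance.* Let $P\in\mathcal P$ fit $f$ within $\alpha$ everywhere. Apply Lemma 2, with $\rho=1/d$, to the difference between $\varphi$ and the restriction of $P$ to the line. It shows that line 4 never rejects. The same argument applies to line 8, after the affine change of variable that sends $r_k$ to $k/d$.

By (2), every $e(u)$ is within $\alpha+\gamma$ of $P(z)$. Since $2(\alpha+\gamma)=\alpha+\beta$, line 10 accepts.

*Rejection.* Let $f$ be far. Except with probability $(1-\epsilon/2)^{16/\epsilon}\le e^{-8}$, line 1 produces an $R$ with $\mathcal D(RH)\ge1-\epsilon/2$. Fix such an $R$.

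Lines 3–4 perform a line trial for $x\mapsto f(Lx)$ with tolerance $\Lambda\alpha$. If its passing probability is below $0.99$, then all $300$ trials pass with probability at most $e^{-3}$.

Otherwise, Theorem 1 gives $P\in\mathcal P$ that fits $f$ within $K\Lambda\alpha$ on $LH\setminus Z$, where $Z$ occupies at most a $0.02$ fraction of $LH$. Both $P$ and $Z$ are fixed before the draws of line 5.

Let $h=f-P$, and let $\mathcal D_R$ be the restriction of $\mathcal D$ to $RH$, without normalization. Since $P+c\in\mathcal P$ for every real $c$,
$$\mathcal D_R(|h-c|>\beta)>\epsilon/2\qquad\text{for all }c.\tag{3}$$
Let $c_0$ be the least number with $\mathcal D_R(h\le c_0)\ge\epsilon/4$. Then $\mathcal D_R(h<c_0)\le\epsilon/4$. Taking $c=c_0+\beta$ in (3) gives $\mathcal D_R(h>c_0+2\beta)>\epsilon/4$.

Hence, except with probability $2e^{-4}$, there are kept samples $u,u'$ with $h(u')-h(u)>2\beta$. Fix such a pair without looking at $z$. By Lemma 4(a), except with probability $2\cdot4\cdot0.02=0.16$, both lines have $d+1$ query points outside $Z$. In that case either line 8 rejects, or (2) gives
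$$e(u')-e(u)>2\beta-2\gamma=\alpha+\beta,$$
and line 10 rejects.

The acceptance probability is therefore at most $e^{-8}+\max\{e^{-3},\,2e^{-4}+0.16\}<1/3$. ∎

The query bound cannot be improved by more than a constant factor.

**Theorem 3 (Lower bound).** *Let $\epsilon\le1/4$ and $n\ge1/(4\epsilon)$. Every test for $\alpha=\beta=0$ makes more than $d/(400\epsilon)$ queries in the worst case, even if it is adaptive, has two-sided error and knows $\mathcal D$. The same bound holds for non-adaptive tests for all $0\le\alpha<\beta$.*

*Proof.* See Appendix C. ∎

## 5 Conclusion and Future Work

This paper shows that the dimension-free query complexity of distribution-free low-degree testing over the reals is $\Theta(d/\epsilon)$. Approximate testing needs no more queries than this, for any gap $\beta>\alpha$. The multiple-model loop supplies a crude global polynomial, and a large cube makes its residuals accurate.

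Three questions remain. First, for $\beta>0$ the lower bound covers only non-adaptive tests. Second, for $\alpha>0$ the test queries points at a distance exponential in $\mathrm{poly}(n,d)$, and the least sufficient distance is not determined here. Third, [1] also gives a test whose queries lie on a rational lattice. RealLDT uses real query points, and a lattice version would need a discrete form of Theorem 1.

## References

1. Arora, V., Bhattacharyya, A., Fleming, N., Kelman, E., Yoshida, Y.: Low degree testing over the reals. SODA (2023)
2. Arora, V., Kelman, E., Meir, U.: On optimal testing of linearity. SOSA (2025)
3. Arora, S., Safra, S.: Probabilistic checking of proofs: a new characterization of NP. J. ACM 45 (1998)
4. Arora, S., Sudan, M.: Improved low-degree testing and its applications. Combinatorica 23 (2003)
5. Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7 (1973)
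6. Ergün, F., Kumar, S.R., Rubinfeld, R.: Checking approximate computations of polynomials and functional equations. SIAM J. Comput. 31 (2001)
7. Fleming, N., Yoshida, Y.: Distribution-free testing of linear functions on $\mathbb R^n$. ITCS (2020)
8. Halevy, S., Kushilevitz, E.: Distribution-free property-testing. SIAM J. Comput. 37 (2007)
9. Harsha, P., Kumar, M., Saptharishi, R., Sudan, M.: An improved line-point low-degree test. FOCS (2024)
10. Horn, A.: A characterization of unions of linearly independent sets. J. London Math. Soc. 30 (1955)
11. Hyers, D.H.: On the stability of the linear functional equation. Proc. Natl. Acad. Sci. USA 27 (1941)
12. Lovitz, B., Petrov, F.: A generalization of Kruskal's theorem on tensor decomposition. Forum Math. Sigma 11 (2023)
13. Lyu, B., Li, J.: An efficient data analysis method for big data using multiple-model linear regression. arXiv:2308.12691 (2023)
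14. Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC (1997)
15. Rubinfeld, R., Sudan, M.: Robust characterizations of polynomials with applications to program testing. SIAM J. Comput. 25 (1996)

# Appendix

## A The Proof of Lemma 3

The proof is by induction on $m$. For $m=1$, take $B_1(c)=1$. Let $m\ge2$, write points as $(x',t)$ with $t\in[0,1]$, and put
$$B=B_{m-1}(c/4),\qquad\omega=\tfrac12\Big(\frac c{32m}\Big)^{m(d+2)},\qquad\rho=\frac\omega{(d+1)^2},\qquad K_1=4(d+1)(2/\rho)^dB .$$

**Step 1: local fit.** We show that every $S\subset G$ with $|S|\ge c/2$ has a subset of measure at least $\omega$ on which a polynomial of degree at most $md$ fits $f$ within $K_1$.

The values of $t$ whose slice of $S$ has measure at least $c/4$ form a set of length at least $c/4$. Each such slice satisfies the hypothesis of the lemma in dimension $m-1$. By induction, a polynomial $Q_t(x')$ of degree at most $(m-1)d$ fits $f(\cdot,t)$ within $B$ on a part of the slice of measure at least $(c/32m)^{m-1}$.

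With tolerance $2B$ instead of $B$, we may take $Q_t$ to be the first suitable polynomial in a fixed enumeration of those with rational coefficients. This choice is Borel in $t$. Let $S'$ be the set of $(x',t)\in S$, over these values of $t$, with $|f(x',t)-Q_t(x')|\le2B$. Then $|S'|\ge(c/32m)^m$.

Draw $t_0,\dots,t_d$ independently and uniformly from $[0,1]$, and let
$$S''=\{(x',t)\in S':(x',t_k)\in S'\text{ for all }0\le k\le d\}.$$
Let $l(x')$ be the length of the fibre of $S'$ over $x'$. Jensen's inequality gives
$$\mathbb E|S''|=\int l(x')^{d+2}\,dx'\ge|S'|^{d+2}\ge2\omega .$$
Two of the $t_k$ are closer than $\rho$ with probability at most $d(d+1)\rho<\omega$. So there is a choice with mutual distances at least $\rho$ and $|S''|\ge\omega$.

Let $\lambda_k$ be the Lagrange basis for these nodes, and set
$$P(x',t)=\sum_{k=0}^d\lambda_k(t)\,Q_{t_k}(x').$$
This polynomial has total degree at most $md$, and degree at most $d$ in $t$.

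Take $(x',t)\in S''$, and let $\varphi$ be the polynomial that the hypothesis provides on the line over $x'$. Then $|P(x',t_k)-\varphi(t_k)|\le2B+1$ for every $k$. By Lemma 2,
$$|f(x',t)-P(x',t)|\le1+(d+1)(2/\rho)^d(2B+1)\le K_1 .$$

**Step 2: peeling.** Run *Peel* on $G$, with $\nu$ equal to Lebesgue measure and $\theta=c/2$. It gives at most $1/\omega$ pairs $(P_i,S_i)$, and $|\bigcup_iS_i|\ge c/2$.

**Step 3: merging.** Put $\sigma=c\omega/(8m)$ and $\kappa=(c\omega^2/32m)^{md}$. Norms are taken on $[0,1]^m$. Call $x\in S_i$ *good* if

(a) each of the $m$ axis-parallel lines through $x$ meets $S_i$ in length at least $\sigma$, and

(b) $|P_j(x)-P_k(x)|\ge\kappa\|P_j-P_k\|$ for all $j,k$.

By Fubini's theorem, (a) fails on measure at most $m\sigma/\omega=c/8$. By Lemma 1, (b) fails on measure at most $\omega^{-2}\cdot c\omega^2/8=c/8$. So the set $W_0$ of good points has $|W_0|\ge c/4$.

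Suppose that good points $x\in S_i$ and $y\in S_j$ lie on one axis-parallel line, whose polynomial is $\varphi$. On the part of this line in $S_i$ we have $|P_i-\varphi|\le2K_1$. By (a) and Lemma 1, $|P_i-\varphi|\le2K_1(4/\sigma)^{md}$ on the whole segment inside the cube. The same holds for $P_j$. Evaluating at $x$ and using (b), we obtain
$$\|P_i-P_j\|\le K_2:=4K_1(4/\sigma)^{md}/\kappa.\tag{4}$$

For $k=1,\dots,m$, let $W_k$ consist of the points of $W_{k-1}$ whose line in direction $k$ meets $W_{k-1}$ in length at least $c/8m$. Each step discards measure at most $c/8m$, so $W_m$ is nonempty. Fix $x\in W_m$, say with $x\in S_i$.

For $y\in[0,1]^m$, write $y^{(k)}=(x_1,\dots,x_k,y_{k+1},\dots,y_m)$. Let $Y$ be the set of $y$ with $y^{(k)}\in W_k$ for all $0\le k\le m$. Choose $y_m,y_{m-1},\dots,y_1$ in this order. At each step the admissible values have length at least $c/8m$, so $|Y|\ge(c/8m)^m$.

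Every $y\in Y$ is joined to $x$ by $m$ axis-parallel moves between good points. By (4), $P_i$ fits $f$ on $Y$ within $B_m(c):=K_1+mK_2$.

Finally, the formulas above give
$$\log B_m(c)\le\log B_{m-1}(c/4)+O\big(m^2d^2\log(m/c)\big).$$
Summing over the $m$ levels gives the stated bound. ∎

## B The Proof of Theorem 1

We may assume $p>\eta$. First let $\tau>0$, and rescale $f$ and the table so that $\tau=1$. Put $\theta=\eta/4$.

Call a bound *moderate* if it depends only on $n,d,\eta$ and its logarithm is at most a fixed polynomial in $n$, $d$ and $\log(1/\eta)$. Every such bound below is explicit.

For $S\subset H$, define
$$\nu(S)=\Pr[\text{pass},\,x\in S]+\Pr[\text{pass},\,y\in S],$$
$$E_S=\big\{(a,b,r)\in H^2\times[-1,2]:\ w=a+r(b-a)\in S,\ |f(w)-\varphi_{ab}(r)|\le1\big\}.$$

**Step 1: local fit.** We show that if $\nu(S)\ge\theta$, then a polynomial of degree at most $nd$ fits $f$ within $K_1$ on a subset of $S$ of $\mu$-measure at least $\omega$, where $K_1$ and $1/\omega$ are moderate.

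One of the two terms of $\nu(S)$ is at least $\theta/2$. By (1), $|E_S|\ge(4/3)^n\theta/2\ge\theta/2$. Let $\zeta=\theta/(12\cdot4^n)$. The triples with $|b_1-a_1|<\zeta$ have measure at most $3\cdot4^n\zeta=\theta/4$. Hence
$$\int_{E_S}|b_1-a_1|\,da\,db\,dr\ge\theta\zeta/4.\tag{5}$$

For $\xi\in[-1,1]$ and $v\in[-2,2]^n$ with $v_1\ne0$, let
$$G(\xi,v)=\{a+rv:\ (a,a+v,r)\in E_S,\ a_1=\xi\}\subset S .$$
A line parallel to $v$ contains exactly one point $a$ with $a_1=\xi$. So on each such line, a single polynomial of degree at most $d$ fits $f$ within $1$ on $G(\xi,v)$.

The affine bijection $(a_2,\dots,a_n,r)\mapsto a+rv$ has Jacobian $|v_1|$. Thus $\iint|G(\xi,v)|\,d\xi\,dv$ equals the integral in (5). For uniformly random $(\xi,v)$, this gives
$$\mathbb E\,\mu(G(\xi,v))\ge c_1:=\theta\zeta/8^{n+1}.$$

Take $n$ independent copies $(\xi^k,v^k)$. Let $G=\bigcap_kG(\xi^k,v^k)$, and let $V$ be the matrix with columns $v^k$. Jensen's inequality gives $\mathbb E\mu(G)\ge c_1^n$.

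The determinant is a polynomial of degree $n$ in $n^2$ variables, with supremum at least $1$ on $[-2,2]^{n^2}$. By Lemma 1,
$$|\det V|\ge c_2:=(c_1^n/8n^2)^n$$
except with probability $c_1^n/2$. So we can fix a choice with $|\det V|\ge c_2$ and $\mu(G)\ge c_1^n/2$.

By Cramer's rule, $H$ lies in the parallelepiped $V[-\rho,\rho]^n$ with $\rho=n!\,2^n/c_2$. Its volume is moderate and at least $|H|$. Map it affinely onto $[0,1]^n$, so that the directions $v^k$ become the axes. The image of $G$ satisfies the hypothesis of Lemma 3 with $1/c$ moderate. That lemma gives the claim.

**Step 2: peeling.** Run *Peel* on $H$ with $\nu$ and $\theta$. It gives at most $1/\omega$ pairs $(P_i,S_i)$, with $\deg P_i\le nd$. The event that the trial passes while $x$ or $y$ lies outside $\bigcup_iS_i$ has probability less than $\theta$.

**Step 3: merging.** Let $I_i(a,b)=\{r:(a,b,r)\in E_{S_i}\}$. Call this set *thin* if its length is below $\sigma=\theta\omega/(2\cdot3^n)$. By (1), the probability that $s$ or $t$ lies in some thin $I_i(a,b)$ is at most $2\cdot3^n\sigma/\omega=\theta$.

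On $I_i(a,b)$ we have $|P_i(a+r(b-a))-\varphi_{ab}(r)|\le K_1+1$. If this set is not thin, Lemma 1 gives
$$|P_i(a+r(b-a))-\varphi_{ab}(r)|\le K_2:=(K_1+1)(12/\sigma)^{nd}\qquad\text{for all }r\in[-1,2].\tag{6}$$

Put $\kappa=(\theta\omega^2/4n)^{nd}$. By Lemma 1 and a union bound, except with probability $\theta$,
$$|P_i(x)-P_j(x)|\ge\kappa\|P_i-P_j\|_H\qquad\text{for all }i,j.\tag{7}$$

Let $\mathcal G$ be the event that the trial passes and none of the three exceptions above occurs. Then $\Pr[\mathcal G]\ge p-3\theta$.

On $\mathcal G$ we have $x\in S_i$ and $y\in S_j$ for some $i,j$. Also $s\in I_i(a,b)$ and $t\in I_j(a,b)$, so neither set is thin. Apply (6) to both models at $r=s$, and then use (7). This yields
$$\|P_i-P_j\|_H\le2K_2/\kappa.\tag{8}$$

**Step 4: lowering the degree.** Call $i$ *heavy* if $\Pr[\mathcal G,\,x\in S_i]\ge\theta\omega$. Let $\mathcal G'$ be the part of $\mathcal G$ on which the index of $x$ is heavy. Then $\Pr[\mathcal G']\ge p-4\theta=p-\eta$.

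Fix a heavy $i$. By (1), inequality (6) holds on a set of pairs $(a,b)$ of $\mu\otimes\mu$-measure at least $\theta\omega3^{-n}$. Write
$$P_i(a+r(b-a))=\sum_kq_k(a,b)\,r^k,$$
where each $q_k$ is a polynomial of degree at most $nd$.

For $k>d$, the number $q_k(a,b)$ is also a coefficient of the difference in (6). Lemma 2 therefore gives it a moderate bound on that set of pairs. Lemma 1 extends this to a moderate bound on all of $H^2$.

Now $q_k(0,b)$ is the homogeneous part of $P_i$ of degree $k$, evaluated at $b$. Deleting all parts of degree above $d$ thus gives $\bar P_i\in\mathcal P$ with $\|P_i-\bar P_i\|_H\le K_3$, where $K_3$ is moderate.

**Step 5: choosing one model.** Fix a value of $x$ with $\Pr[\mathcal G'\mid x]\ge p-\eta$. It lies in $S_i$ for a heavy $i$. On $\mathcal G'$, inequality (8) gives
$$|f(y)-\bar P_i(y)|\le K:=K_1+2K_2/\kappa+K_3 .$$
Since $y$ is independent of $x$ and has law $\mu$, the theorem follows for $\tau>0$.

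**The case $\tau=0$.** The trial then passes with probability at least $p$ for each tolerance $1/k$. So there are $Q_k\in\mathcal P$ with $\mu(|f-Q_k|\le K/k)\ge p-\eta$.

Choose $M$ with $\mu(|f|>M)\le(p-\eta)/2$. Each $Q_k$ is bounded by $M+K$ on a set of measure at least $(p-\eta)/2$. By Lemma 1 the sequence is bounded in $\mathcal P$, so a subsequence converges uniformly on $H$ to some $P\in\mathcal P$.

Then $\mu(|f-P|\le\delta)\ge p-\eta$ for every $\delta>0$. Letting $\delta\to0$ finishes the proof. ∎

## C The Proof of Theorem 3

Call a point $x$ of a finite set $X\subset\mathbb R^n$ *free* if some polynomial in $\mathcal P$ equals $1$ at $x$ and $0$ on $X\setminus\{x\}$. Identify each point $x$ with the vector $(1,x)\in\mathbb R^{n+1}$.

Bounds related to the next lemma are known for tensor decompositions [12]. The proof here uses Horn's theorem [10]: a finite family of vectors splits into $k$ linearly independent families if every subfamily of rank $r$ has at most $kr$ members.

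**Lemma 5.** *If $X$ has at most $q$ points, then its non-free points lie in a linear subspace of $\mathbb R^{n+1}$ of dimension at most $5q/d$.*

*Proof.* For $d\le2$, take the span of $X$. Otherwise let $k=\lfloor d/3\rfloor\ge d/5$, and choose a subspace $F$ that maximizes $\#(X\cap F)-k\dim F$. Comparison with the zero subspace gives $\dim F\le q/k\le5q/d$. Comparison with any $F'\supset F$ gives
$$\#\big(X\cap(F'\setminus F)\big)\le k(\dim F'-\dim F).\tag{9}$$
We show that every $x\in X\setminus F$ is free. Let $F_x=F+\mathbb Rx$.

By (9), fewer than $k$ other points of $X$ lie in $F_x\setminus F$. For each of them, take an affine function that vanishes there but not at $x$.

Next consider the points of $X\setminus F_x$, viewed modulo $F_x$. A nonempty subfamily has rank $r\ge1$, and by (9) it has at most $k(r+1)\le2kr$ members. By Horn's theorem, these points split into $2k$ families, possibly empty, each independent modulo $F_x$.

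For each such family $Y$ we have $x\notin F+\operatorname{span}Y$. Hence some affine function vanishes on $(X\cap F)\cup Y$ but not at $x$.

The product of all these affine functions has degree at most $3k\le d$. It vanishes on $X\setminus\{x\}$ and not at $x$. ∎

**The instances.** Let $m=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$, and let $e_1,\dots,e_m$ be standard basis vectors of $\mathbb R^n$. Let $\mathcal D$ be the equal mixture of $\mu$ and the uniform distribution on these $m$ points. Let $h_j$ be the indicator function of $\{e_j\}$.

If $P\in\mathcal P$ and $\Delta>((8n)^d+1)\beta$, then $P+\Delta h_j$ is far. To see this, suppose that $Q\in\mathcal P$ is within $\beta$ of it outside $\mathcal D$-mass $\epsilon$. Then $|Q-P|\le\beta$ on at least half of $H$, so Lemma 1 gives $|Q(e_j)-P(e_j)|\le(8n)^d\beta$. The point $e_j$ has mass $1/(2m)>\epsilon$, so also $|Q(e_j)-P(e_j)-\Delta|\le\beta$. These two bounds contradict the choice of $\Delta$.

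Suppose that a test makes at most $q\le dm/50$ queries. Say that a query set $X$ *exposes* $j$ if $h_j$ agrees with no polynomial in $\mathcal P$ on $X$. This happens only if $e_j$ is a non-free point of $X$. The vectors $(1,e_j)$ are independent, so by Lemma 5 at most $5q/d\le m/10$ indices are exposed.

**Exact tests.** Here any $\Delta>0$ is allowed. Let $P$ and $P'$ each have independent standard normal coefficients. We couple the run on $P$ with the run on $P'+\Delta h_j$, using the same samples and the same internal randomness.

Suppose that the two histories agree so far, with query set $X$. Then $X$ does not expose $j$. Let $Q_X\in\mathcal P$ be the interpolant of $h_j$ on $X$ with the least Euclidean coefficient norm. Given the history, $P$ is Gaussian, and the law of $P'$ is that of $P$ shifted by $-\Delta Q_X$.

At the next query $x$, the two answers are therefore normal with a common standard deviation $\sigma$. Their means differ by $\Delta(h_j(x)-Q_X(x))$. There are two cases.

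- If $\sigma=0$, then every polynomial in $\mathcal P$ that vanishes on $X$ also vanishes at $x$. The two answers coincide unless $X\cup\{x\}$ exposes $j$.
- If $\sigma>0$, the answers can be coupled to coincide except with probability at most $\min\{1,\ \Delta|h_j(x)-Q_X(x)|/\sigma\}$.

In the second case, the ratio $|h_j(x)-Q_X(x)|/\sigma$ is a finite function of the run on $P$, whose law does not depend on $\Delta$. Apply dominated convergence to each of the at most $q$ steps. As $\Delta\to0$,
$$\Pr[\text{accept }P'+\Delta h_j]\ \ge\ \Pr[\text{accept }P]-\Pr[\text{the run on }P\text{ exposes }j]-o(1).$$
The average of the right side over $j$ is at least $2/3-1/10-o(1)$. The left side is at most $1/3$ for every $j$. This is a contradiction for small $\Delta$.

**Non-adaptive approximate tests.** Fix $\Delta>((8n)^d+1)\beta$, and compare $MP$ with $MP'+\Delta h_j$ for large $M$. The law of the query set does not depend on $M$. Dividing the answers by $M$ gives the pair of laws above, with $\Delta/M$ in place of $\Delta$. Letting $M\to\infty$ gives the same contradiction.

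In both cases, $q>dm/50\ge d/(400\epsilon)$. ∎
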